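\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\crk}{cr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The worst-case order of dynamic couplings for cluster synchronization of nonidentical single-input linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Wong and Cheng synchronize $N$ clusters of nonidentical linear systems of dimension $n$ by a coupling with $n$ auxiliary variables per agent, under a graph condition that does not involve the system models. This paper asks how many such variables are needed. The agents are stabilizable and have one input. The couplings are linear, time invariant and identical within each cluster, and they see the agent states only through a Laplacian-weighted sum. For $n,N\ge2$, the number of variables needed in the worst case is at most $\min\{N-1,\lceil2\sqrt n\rceil-2\}$ and at least one third of this value. It is exactly $N-1$ when $n\ge N^3$. The lower bounds hold for explicit models on a single graph, known to the designer, whose inter-cluster links are arbitrarily weak. Static couplings suffice in the worst case if and only if the clusters are connected acyclically, and the cycle rank of the graph of clusters is always a sufficient order. If the uncoupled models have distinct trajectories, the clusters separate for almost all initial states.
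\end{abstract}

\section{Introduction}
A network is cluster synchronized when the systems in each of several prescribed groups follow a common trajectory, which may differ from group to group \cite{Xia}. Links between the groups disturb each of them, and an agent has to overcome these disturbances with little information about its neighbors. Its coupling may be static, or it may carry auxiliary variables which the agent integrates and transmits. The number of these variables is the \emph{order} of the coupling.

For identical linear agents that measure relative states, order zero is enough. A Riccati gain gives complete synchronization \cite{Tuna}. It also gives cluster synchronization when the partition is acyclic \cite{Qin} or the intra-cluster links are strong \cite{Yu}. Observer-type couplings of full order \cite{Scardovi,Li2010} or reduced order \cite{Li2011} are used when only relative outputs are measured. For nonidentical agents, complete synchronization requires an internal model \cite{Wieland}, and this limits static couplings \cite{Seyboth}. That obstruction is absent here, since the agents that must agree share a model. The exchange of controller states has also been used to obtain graph-independent designs \cite{Nojavanzadeh} and to remove fixed modes \cite{Morse}.

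Liu, Wong and Cheng \cite{LWC} treat $N$ clusters with different $n$-dimensional models. Their coupling has order $n$, and it works under a condition on the graph alone. They explain why the usual Lyapunov argument does not give such a result for static couplings \cite[Remark~3]{LWC}. That explanation concerns one sufficient inequality. It leaves open whether static couplings can really fail, and whether anything close to $n$ variables is needed. We know of no earlier lower bound on the order for this problem, and of no coupling of order $o(n)$ that works under the same graph condition.

This paper answers both questions for stabilizable single-input agents with $n\ge2$, and for linear time-invariant couplings that are identical within each cluster. The worst-case order lies within a factor of three of
\[
\min\{N-1,\ \lceil2\sqrt n\rceil-2\},
\]
and it equals $N-1$ when $n\ge N((N-2)^2+1)$. So the order $n$ can be lowered to about $2\sqrt n$, but with many clusters it cannot be lowered to $\sqrt n-1$. The main step is the lower bound. It uses models that differ only in their input vectors, and it allows a centralized design with exact knowledge of the graph. We also show that one cycle among the clusters is enough to defeat static couplings in the worst case, so the acyclic partitions of \cite{Qin} mark the exact limit of their use for nonidentical models.

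Section~\ref{sec:problem} formulates the problem. Section~\ref{sec:main} gives algebraic and graph topological conditions on the order. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} lists what remains open. The longer proofs are in the Appendix.

\section{Problem Statement}\label{sec:problem}
Finitely many agents are divided into nonempty clusters $\cC_1,\dots,\cC_N$ and obey
\begin{equation}\label{eq:agent}
\dot x_l=A_ix_l+B_iu_l,\qquad l\in\cC_i,
\end{equation}
where $x_l\in\RR^n$ and $n\ge2$. The inputs $u_l$ are scalar, except in Theorem~\ref{thm:rank}.

\subsection{The interaction graph and the cluster graph}
The link from agent $k$ to agent $l$ has a real weight $a_{lk}$. The Laplacian $\cL=[b_{lk}]$ is defined by $\sum_kb_{lk}x_k=\sum_ka_{lk}(x_l-x_k)$. We regard the local weighting factors of \cite{LWC}, which scale the intra-cluster links, as part of the weights. The clusters divide $\cL$ into blocks $L_{ij}$. The \emph{cluster graph} has vertices $1,\dots,N$ and an arc $j\to i$ whenever $j\ne i$ and $L_{ij}\ne0$. The letter $\cH$ always denotes a digraph without loops on these vertices.

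Choose an agent $o_i$ in each $\cC_i$, and call the remaining agents followers. The reduced Laplacian $\hat\cL$ is indexed by the followers. Its entries are $b_{lk}-b_{o_ik}$ for $l\in\cC_i$.

\begin{assumption}\label{as:model}
Every pair $(A_i,B_i)$ is stabilizable, and no $A_i$ is Hurwitz.
\end{assumption}
\begin{assumption}\label{as:rows}
The rows of every block $L_{ij}$ sum to zero.
\end{assumption}
\begin{assumption}\label{as:graph}
The subgraph of each cluster has nonnegative weights and a directed spanning tree. Moreover, some $W>0$, block diagonal with respect to the clusters, satisfies
\begin{equation}\label{eq:W}
W\hat\cL+\hat\cL^TW>0.
\end{equation}
\end{assumption}

The first two assumptions are those of \cite{LWC}. The bounds on the local weighting factors in \cite[Theorem~2]{LWC} serve to guarantee \eqref{eq:W}, and the proof of that theorem gives a coupling of order $n$ whenever \eqref{eq:W} holds.

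\subsection{Couplings and their order}
A \emph{coupling of type $(q,r)$} gives each agent a variable $\eta_l\in\RR^q$, of which it transmits $r$ linear combinations. For $l\in\cC_i$ it has the form
\begin{equation}\label{eq:coupling}
\begin{bmatrix}u_l\\ \dot\eta_l\end{bmatrix}
=\begin{bmatrix}K_i\\F_i\end{bmatrix}\eta_l
-G_i\sum_kb_{lk}x_k-\sum_{j=1}^NJ_{ij}\sum_{k\in\cC_j}b_{lk}H_j\eta_k ,
\end{equation}
where $H_j\in\RR^{r\times q}$. All the matrices are real. They may depend on every model and on the graph, and their norms are unrestricted. The order is $q$. A coupling of order $q$ can always be written with $r=q$, and it can be padded to a higher order with variables obeying $\dot\eta=-\eta$. Static couplings are the case $q=0$. The coupling of \cite{LWC} has type $(n,n)$, with $F_i=A_i+B_iK_i$, $H_j=I_n$ and $J_{ij}=-G_i=c\,[0\ \ I_n]^T$.

\begin{definition}\label{def:sync}
A coupling \emph{synchronizes the clusters} if, for all initial states, $\eta_l(t)\to0$ for every $l$, and $x_l(t)-x_k(t)\to0$ whenever $l$ and $k$ lie in the same cluster.
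\end{definition}

\begin{remark}\label{rem:separation}
Suppose, as in \cite{LWC}, that for $i\ne j$ the solutions of $\dot x=A_ix$ and $\dot x=A_jx$ fail to approach each other for almost all initial states. For agents $l,k$ in different clusters, the initial states with $x_l-x_k\to0$ form a subspace. This subspace is proper, since all inputs vanish when $\eta=0$ and the states agree within clusters. Hence the clusters separate for almost all initial states.

Definition~1 of \cite{LWC} asks for more: every $x(0)$ should admit some $\eta(0)$ that separates the clusters. Our lower bounds apply a fortiori to that definition, and our upper bounds apply with one more variable. Indeed, let $\dot\sigma_l=-\sigma_l$ and add $\sigma_l$ to $u_l$. Start with $\sigma_l=1$ on $\cC_i$ and all other variables zero. The other clusters stay at rest, while $\cC_i$ follows $\dot x=A_ix+B_ie^{-t}$ and does not tend to zero, by Assumption~\ref{as:model}. So none of the finitely many subspaces above contains all auxiliary directions, and a suitable $(\eta(0),\sigma(0))$ avoids all of them.
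\end{remark}

\begin{definition}
The \emph{worst-case order} $q^*(n,\cH)$ is the least $q$ with the following property. For all single-input models of dimension $n$ and all graphs that satisfy Assumptions~\ref{as:model}--\ref{as:graph} and have cluster graph contained in $\cH$, some coupling of order $q$ synchronizes the clusters. We write $q^*(n,N)$ when $\cH$ is the complete digraph.
\end{definition}

\emph{Notation}: Matrix norms are spectral norms. A nonzero polynomial is Hurwitz if its roots have negative real parts. A matrix $T$ is positive stable if $-T$ is Hurwitz. The symbol $\oplus$ denotes a direct sum. The space $\cD(\cH)$ consists of the real $N\times N$ matrices $\Delta$ with $\Delta_{ij}=0$ unless $j\to i$ is an arc of $\cH$.

\section{Conditions on the Order of the Couplings}\label{sec:main}
We first compare the type $(q,r)$ with the dimension $n$, and then relate the order to the cluster graph. Two standard facts are used in both parts.

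A square matrix $\Lambda$, possibly complex, is \emph{labelled} if each of its indices carries a cluster number. The indices of $\hat\cL$ have their natural labels, and index $i$ of $I_N$ or of $\Delta\in\cD(\cH)$ has label $i$. Let $\Pi_i$ be the coordinate projection onto the indices with label $i$. With $\Lambda$ in place of $\cL$, the system \eqref{eq:agent}, \eqref{eq:coupling} has the state matrix
\begin{equation}\label{eq:Phi}
\Phi(\Lambda)=\sum_i\Pi_i\otimes\begin{bmatrix}A_i&B_iK_i\\0&F_i\end{bmatrix}
-\sum_{i,j}\Pi_i\Lambda\Pi_j\otimes
\left(\begin{bmatrix}B_i&0\\0&I_q\end{bmatrix}\begin{bmatrix}G_i&J_{ij}H_j\end{bmatrix}\right).
\end{equation}
The map $\Phi$ respects direct sums. A similarity of $\Lambda$ that commutes with every $\Pi_i$ induces a similarity of $\Phi(\Lambda)$.

\begin{lemma}\label{lem:error}
Under Assumption~\ref{as:rows}, a coupling synchronizes the clusters if and only if $\Phi(\hat\cL)$ and all $F_i$ are Hurwitz.
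\end{lemma}
\begin{proof}
Put $z_l=(x_l,\eta_l)$. By Assumption~\ref{as:rows}, $\sum_{k\in\cC_j}b_{lk}z_k=\sum_{k\in\cC_j}b_{lk}(z_k-z_{o_j})$. So the errors $z_l-z_{o_i}$ of the followers form an autonomous system with matrix $\Phi(\hat\cL)$, and $\dot\eta_{o_i}-F_i\eta_{o_i}$ is a linear function of these errors. Definition~\ref{def:sync} says that this block triangular system is asymptotically stable.
\end{proof}

\begin{lemma}\label{lem:gain}
If $M_{11}$ is Hurwitz and $T$ is positive stable, then
$\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}-cT\end{smallmatrix}\right]$
is Hurwitz for all large $c$.
\end{lemma}
\begin{proof}
Take $X_1,X_2>0$ with $X_1M_{11}+M_{11}^TX_1=-I$ and $X_2T+T^TX_2=I$. The derivative of the quadratic form $X_1\oplus X_2$ has the matrix $\left[\begin{smallmatrix}-I&Y_1\\Y_1^T&Y_2-cI\end{smallmatrix}\right]$, with $Y_1,Y_2$ independent of $c$. It is negative definite for large $c$.
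\end{proof}

\subsection{Algebraic conditions}
The lower bound uses the models
\begin{equation}\label{eq:hard}
A_i=A=\diag(1+\delta,\,1+2\delta,\,\dots,\,1+n\delta),\qquad
B_i=[\,i^{-1},\ i^{-2},\ \dots,\ i^{-n}\,]^T,
\end{equation}
where $\delta>0$. They are controllable and satisfy Assumption~\ref{as:model}.

\begin{theorem}\label{thm:lower}
Let $\cH$ have a nonempty subgraph in which every vertex has out-degree at least $d$. Let the integers $q,r\ge0$ and $\nu\ge1$ satisfy
\begin{equation}\label{eq:count}
(d-r)\nu>rq,\qquad (d+1)\nu\le n.
\end{equation}
For every $\varepsilon\in(0,\frac12]$ there is an interaction graph with the following properties.
\begin{enumerate}
\item It satisfies Assumption~\ref{as:rows}, and its cluster graph is contained in $\cH$. Each cluster is a directed star with unit weights, and $\|\hat\cL-I\|\le\varepsilon$.
\item For all sufficiently small $\delta>0$, no coupling of type $(q,r)$ synchronizes the clusters with the models \eqref{eq:hard}.
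\end{enumerate}
\end{theorem}

This graph satisfies Assumption~\ref{as:graph} with $W=I$. It also satisfies the explicit graph conditions of \cite[Theorem~2]{LWC} with unit local weighting factors, since their lower bound is at most $(1+2\varepsilon)/2$. The theorem rests on the next lemma, which says that a coupling of low order tolerates inter-cluster weights of size $O(\delta)$ only.

\begin{lemma}\label{lem:margin}
Let $\cH,d,q,r,\nu$ be as in Theorem~\ref{thm:lower}. There is a constant $\kappa$, depending only on $n,N,q$, with the following property. If $0<\delta\le1/\kappa$ and a coupling of type $(q,r)$ for \eqref{eq:hard} makes $\Phi(I_N)$ Hurwitz, then some $\Delta\in\cD(\cH)$ with $\|\Delta\|\le\kappa\delta$ gives $\Phi(I_N-\Delta)$ an eigenvalue in $[1,2]$.
\end{lemma}

Lemma~\ref{lem:margin} is proved in Appendix~\ref{app:margin}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}. The idea is as follows. The first inequality in \eqref{eq:count} produces a combination of the reactions of $d$ clusters to cluster $j$ in which the messages of $j$ cancel. What remains is a polynomial whose values at the eigenvalues of $A$ are dictated by the input vectors. By the second inequality, these values vary too quickly for a polynomial of moderate size. Every cluster in the subgraph therefore leaks into its neighbors with gain at least of order $1/\delta$, and the leaks can be closed into a loop. The use of nearby unstable interpolation points to force a high controller order is familiar from work on stable compensators \cite{Smith}.

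\begin{remark}
Multiplying all weights by $1/\varepsilon$ does not affect the existence of a coupling. So the theorem holds with arbitrarily large local weighting factors. It matters that these factors are fixed before the models, which is the feature sought in \cite{LWC}. If they may depend on the models, static couplings suffice: one can enlarge the factors and divide the gains by the same amount until the inter-cluster terms are negligible.
\end{remark}

The next result shows that a product of the same form as $rq$ also governs sufficiency.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:model} and \ref{as:rows} hold for single-input models, and let $\hat\cL$ be positive stable. If $1\le r\le q$ and
\begin{equation}\label{eq:enough}
r(q-r+2)\ge n,
\end{equation}
then some coupling of type $(q,r)$ synchronizes the clusters. In particular, order $\lceil2\sqrt n\rceil-2$ suffices for any number of clusters.
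\end{theorem}

The proof is in Appendix~\ref{app:upper}. All clusters agree on $r$ linear functions of the state, and the $r$ transmitted variables track these functions within each cluster by high gain. The other $q-r$ variables form an output feedback compensator of the kind introduced by Brasch and Pearson \cite{Brasch}. The graph enters only through one scalar gain. Also, $J_{ij}$ does not depend on $j$, so an agent need not know which cluster a message comes from.

\begin{corollary}\label{cor:tradeoff}
Let $N\ge n$ and $0\le r\le q$. For couplings of type $(q,r)$ to suffice for all single-input networks of $N$ clusters satisfying Assumptions~\ref{as:model}--\ref{as:graph}, it is necessary that $r(q+1)\ge n-1$, and it is sufficient that $r(q-r+2)\ge n$.
\end{corollary}
\begin{proof}
If $r(q+1)\le n-2$, apply Theorem~\ref{thm:lower} to the complete digraph with $\nu=1$ and $d=n-1$. Sufficiency follows from Theorem~\ref{thm:upper}, because \eqref{eq:W} makes $\hat\cL$ positive stable.
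\end{proof}

Thus, for $N\ge n$, no fixed order suffices without messages. With scalar messages the least order lies between $n-2$ and $n-1$.

\subsection{Conditions on the cluster graph}
The \emph{cycle rank} $\crk(\cH)$ was introduced by Eggan \cite{Eggan}. It is zero for a single vertex. For a digraph that is not strongly connected, it is the largest cycle rank of a strongly connected component. For a strongly connected digraph with at least two vertices, it is $1+\min_v\crk(\cH-v)$. Acyclic digraphs have cycle rank zero, and the complete digraph has cycle rank $N-1$.

\begin{theorem}\label{thm:rank}
Let Assumptions~\ref{as:model}--\ref{as:graph} hold for models with $m$ inputs, and let the cluster graph be contained in $\cH$. Then some coupling of order $m\crk(\cH)$ synchronizes the clusters, whatever the dimension $n$.
\end{theorem}
\begin{proof}
We use the Riccati gain of \cite{Tuna}. If $(A,B)$ is stabilizable, let $X>0$ solve $XA+A^TX-XBB^TX=-I$. Then $X$ is a Lyapunov matrix for $A-\lambda BB^TX$ whenever $\re\lambda\ge\frac12$. Triangularizing a positive stable matrix $S$, we see that a large multiple $E$ of $B^TX$ makes
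\begin{equation}\label{eq:riccati}
I\otimes A-S\otimes BE\quad\text{Hurwitz}.
\end{equation}

Let $\Lambda$ be any real labelled matrix that satisfies \eqref{eq:W} and whose nonzero off-diagonal blocks correspond to arcs of $\cH$. We show by induction on $N$ that $\Phi(\Lambda)$ can be made Hurwitz by a coupling of order $m\crk(\cH)$ with $K_i=0$, $F_i=-I$, $H_j=I$ and $J_{ij}$ independent of $j$. Lemma~\ref{lem:error} then gives the theorem. Note that \eqref{eq:W} passes to the principal submatrix of any set of clusters.

For $N=1$, use \eqref{eq:riccati} with $S=\Lambda$. If $\cH$ is not strongly connected, treat each strongly connected component separately and pad the couplings to a common order. Then $\Phi(\Lambda)$ is block triangular with Hurwitz diagonal blocks.

Otherwise choose $v$ with $\crk(\cH-v)=\crk(\cH)-1$, and let $R$ denote the other clusters. Put
\[
U=\Lambda_{RR}^{-1}\Lambda_{Rv},\qquad S=\Lambda_{vv}-\Lambda_{vR}U,\qquad Y=\begin{bmatrix}I\\-U\end{bmatrix}.
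\]
Then $Y^TW\Lambda Y=W_vS$, where $W_v$ is the block of $W$ for $v$. Hence $S$ is positive stable. Choose $E$ as in \eqref{eq:riccati} for $(A_v,B_v)$ and $S$. Write $\eta_l=(\eta_l',\xi_l)$ with $\xi_l\in\RR^m$, and set
\[
w_l=\sum_k\Lambda_{lk}(Ex_k-\xi_k).
\]
In cluster $v$, let $u_l=-w_l$ and $\dot\eta_l=-\eta_l$. In the other clusters, let $(u_l,\dot\eta_l')$ be given by the coupling for $\Lambda_{RR}$, with its sums extended to all indices, and let $\dot\xi_l=-\xi_l+cw_l$.

The auxiliary variables of cluster $v$ decay autonomously and can be dropped. Stack the remaining variables over $v$ and over $R$, and replace $\xi_R$ by
\[
y=\xi_R-(I\otimes E)x_R-(U\otimes E)x_v.
\]
Then
\[
w_R=-(\Lambda_{RR}\otimes I_m)y,\qquad w_v=(S\otimes E)x_v-(\Lambda_{vR}\otimes I_m)y.
\]
In the coordinates $(x_v,x_R,\eta_R')$ and $y$, the state matrix has the form of Lemma~\ref{lem:gain} with $T=\Lambda_{RR}\otimes I_m$. Its block $M_{11}$ is triangular. The diagonal blocks of $M_{11}$ are the matrix in \eqref{eq:riccati} and the matrix $\Phi(\Lambda_{RR})$ of the inductive coupling. Both are Hurwitz, so a large $c$ completes the induction.
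\end{proof}

\begin{corollary}\label{cor:graph}
For every $n\ge2$, $q^*(n,\cH)=0$ if and only if $\cH$ is acyclic. More generally, let $d$ be the largest minimum out-degree of a nonempty subgraph of $\cH$. If $n\ge(d+1)((d-1)^2+1)$, then
\[
d\le q^*(n,\cH)\le\crk(\cH).
\]
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:rank}. If $\cH$ has a cycle, apply Theorem~\ref{thm:lower} to it with $q=r=0$ and $\nu=1$. For the general lower bound with $d\ge1$, take $q=r=d-1$ and $\nu=(d-1)^2+1$.
\end{proof}

For example, a directed ring of any number of clusters has worst-case order exactly one. For unrestricted cluster graphs, the three theorems combine to give the result stated in the introduction.

\begin{corollary}\label{cor:main}
Let $n,N\ge2$ and $\bar q=\min\{N-1,\lceil2\sqrt n\rceil-2\}$. Then
\[
\bar q/3\le q^*(n,N)\le\bar q.
\]
Moreover, $q^*(n,N)=N-1$ if $n\ge N((N-2)^2+1)$, and $q^*(n,N)>\sqrt n-1$ if $N\ge n$.
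\end{corollary}
\begin{proof}
Theorems~\ref{thm:upper} and \ref{thm:rank} give the upper bound, and Corollary~\ref{cor:graph} gives the exact value. Put $q=r=q^*(n,N)$, which is at least one. Theorem~\ref{thm:lower} cannot apply with $d=2q+1$ and $\nu=q$. So either $N-1\le2q$ or $n<2q(q+1)$. In the second case $4n\le(3q+2)^2$. In both cases $\bar q\le3q$. Finally, if $N\ge n$, then Corollary~\ref{cor:tradeoff} gives $n\le q^2+q+1<(q+1)^2$.
\end{proof}

\section{Examples}\label{sec:examples}
\subsection{Example 1: Six agents that no static coupling synchronizes}
Let $0<\delta\le\frac12$, $\cC_1=\{1,2,3\}$ and $\cC_2=\{4,5,6\}$. Take $A_1=A_2=A=\diag(1-\delta,1+\delta)$, $B_1=[1,\ 1]^T$, $B_2=[1,\ -1]^T$ and
\[
\cL=\begin{bmatrix}
0&0&0&0&0&0\\
-1&1&0&0&0&0\\
-1&0&1&-\delta&0&\delta\\
0&0&0&0&0&0\\
0&0&0&-1&1&0\\
-\delta&0&\delta&-1&0&1
\end{bmatrix}.
\]
With the followers ordered as $2,5,3,6$, we have $\hat\cL=I_2\oplus\left[\begin{smallmatrix}1&\delta\\ \delta&1\end{smallmatrix}\right]$. So all three assumptions hold.

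For static gains $G_1,G_2$, put $p=\det(sI-A)$, $g_i=p\,(sI-A)^{-1}B_i$, $\chi_i=p+G_ig_i$, $\theta_1=G_1g_2$ and $\theta_2=G_2g_1$. The characteristic polynomial of $\Phi(\hat\cL)$ is
\[
\chi_1\chi_2\,(\chi_1\chi_2-\delta^2\theta_1\theta_2).
\]
Suppose that it is Hurwitz. Then each $\chi_i$ is positive and increasing on $[0,\infty)$. The polynomial $\theta_i$ has degree at most one, with $\theta_i(1-\delta)=\chi_i(1-\delta)$ and $\theta_i(1+\delta)=-\chi_i(1+\delta)$. Hence
\[
\theta_i(0)=\frac{(1+\delta)\chi_i(1-\delta)+(1-\delta)\chi_i(1+\delta)}{2\delta}>\frac{\chi_i(0)}{\delta}.
\]
The monic factor $\chi_1\chi_2-\delta^2\theta_1\theta_2$ is then negative at zero, which is a contradiction. By Theorem~\ref{thm:rank}, one scalar auxiliary variable per agent synchronizes these clusters.

\subsection{Example 2: Agents of dimension one hundred}
For single-input agents with $n=100$, the coupling of \cite{LWC} stores and transmits $100$ variables. With five clusters, the worst-case order is exactly $4$, by Corollary~\ref{cor:main}. With any number of clusters, Theorem~\ref{thm:upper} gives a coupling that stores $18$ variables and transmits $10$. With $100$ or more clusters, order $9$ does not always suffice.

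\section{Conclusions}\label{sec:conclusion}
For single-input agents and couplings of the form \eqref{eq:coupling}, the worst-case order grows like $\min\{N,\sqrt n\}$. It is exactly $N-1$ in high dimension, and it vanishes only for acyclic cluster graphs. The constant in front of $\sqrt n$ remains undetermined; for $N\ge n$ it lies asymptotically between one and two. We also do not know whether the cycle rank is the exact order for every cluster graph when $n$ is large. The lower bounds concern the worst case and say nothing about generic models. They do not cover couplings that vary in time or between the agents of one cluster. Sharp bounds for agents with several inputs are open as well.

\appendices

\section{Proof of Lemma~\ref{lem:margin}}\label{app:margin}
\begin{proof}
Assume $\delta\le1$. The positive constants $\kappa_1,\dots,\kappa_5$ below depend only on $n,N,q$.

\emph{Step 1: the characteristic polynomial.}
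Put $\lambda_t=1+t\delta$, $p(s)=\prod_{t=1}^n(s-\lambda_t)$ and $g_j(s)=p(s)(sI-A)^{-1}B_j$. Define the $(q+1)\times(q+1)$ polynomial matrices
\[
R_{ij}=\begin{bmatrix}G_ig_j&J_{ij}H_j\end{bmatrix},\qquad
P_i=\begin{bmatrix}p&-K_i\\0&sI-F_i\end{bmatrix}+R_{ii}.
\]
For $\Delta\in\cD(\cH)$ we have
\begin{equation}\label{eq:det}
\det\bigl(sI-\Phi(I_N-\Delta)\bigr)=\det\bigl(P_1\oplus\dots\oplus P_N-[\Delta_{ij}R_{ij}]_{i,j}\bigr).
\end{equation}
To see this, write \eqref{eq:agent} and \eqref{eq:coupling} as a square linear system in $(x,u,\eta)$, with $s$ in place of $d/dt$. Eliminating $u$ gives the left side. Eliminating $x$ instead produces a factor $p^N$. Absorbing one factor $p$ into each input column gives the right side.

Taking $\Delta=0$ shows that each $\chi_i=\det P_i$ is Hurwitz; its degree is $n+q$. Let $\omega_i$ be the first row of the adjugate of $P_i$, with $\omega_i=1$ if $q=0$. Then
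\begin{equation}\label{eq:adj}
\omega_iP_i=[\,\chi_i,\ 0,\ \dots,\ 0\,].
\end{equation}
Up to sign, the entries of $\omega_i$ are $q\times q$ minors of the last $q$ columns of $P_i$. These columns have degree at most one, so $\deg\omega_i\le q$.

Since $p(\lambda_t)=0$, the first entry of \eqref{eq:adj} gives $\chi_i(\lambda_t)=(\omega_iG_ig_i)(\lambda_t)$. The vector $g_j(\lambda_t)$ is $p'(\lambda_t)j^{-t}$ times the $t$th unit vector. Therefore
\begin{equation}\label{eq:poles}
j^t\,(\omega_iG_ig_j)(\lambda_t)=i^t\chi_i(\lambda_t)\qquad\text{for all }i,j,t.
\end{equation}

\emph{Step 2: cancelling the messages.}
Let $\cS$ be the vertex set of the given subgraph. For each $j\in\cS$, choose a set $\cS_j\subset\cS\setminus\{j\}$ of $d$ out-neighbors of $j$. Consider the equation
\[
\sum_{i\in\cS_j}\psi_{ij}\,\omega_iJ_{ij}=0
\]
in real polynomials $\psi_{ij}$ of degree less than $\nu$. It has $d\nu$ unknown coefficients and imposes at most $r(q+\nu)$ linear conditions. By \eqref{eq:count} it has a nonzero solution. Fix one, and put
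\[
\phi_{ij}=\psi_{ij}\chi_i,\qquad \theta_j=\sum_{i\in\cS_j}\psi_{ij}\,\omega_iG_ig_j.
\]
These polynomials have degree at most $2n+q$. By construction and by \eqref{eq:poles},
\begin{align}
\sum_{i\in\cS_j}\psi_{ij}\,\omega_iR_{ij}&=[\,\theta_j,\ 0,\ \dots,\ 0\,],\label{eq:cancel}\\
\sum_{i\in\cS_j}i^t\phi_{ij}(\lambda_t)&=j^t\theta_j(\lambda_t),\qquad t=1,\dots,n.\label{eq:values}
\end{align}

\emph{Step 3: $\theta_j$ is large.}
For a polynomial $f$ of degree at most $2n+q$, write $f=\sum_af[a](s-1)^a$ and $\|f\|=\max_a|f[a]|$. If $f$ has fewer than $\nu$ roots in the open right half plane, counted with multiplicity, then
\begin{equation}\label{eq:jet}
\max_{a<\nu}|f[a]|\ge\kappa_1\|f\|.
\end{equation}
Otherwise a sequence of such polynomials of norm one would converge to a nonzero polynomial with a root of multiplicity at least $\nu$ at $s=1$. This contradicts Rouch\'e's theorem. Every $\phi_{ij}$ satisfies \eqref{eq:jet}: either it is zero, or its roots in the right half plane are roots of $\psi_{ij}$.

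Next, the $(d+1)\nu$ vectors
\begin{equation}\label{eq:vectors}
(t^ai^t)_{t=1}^n,\qquad 0\le a<\nu,\quad i\in\cS_j\cup\{j\},
\end{equation}
are linearly independent. Indeed, a combination of the corresponding infinite sequences obeys a linear recurrence of order $(d+1)\nu\le n$. If its first $n$ terms vanish, then all its terms vanish. Comparing growth rates shows that all its coefficients are zero.

Put $\mu_j=\max_{i\in\cS_j}\|\phi_{ij}\|$, which is positive. Expand \eqref{eq:values} at $s=1$ and move the terms of order at least $\nu$ to one side. This gives
\[
\max_{1\le t\le n}\Bigl|\sum_{a<\nu}\delta^at^a\Bigl(\sum_{i\in\cS_j}\phi_{ij}[a]\,i^t-\theta_j[a]\,j^t\Bigr)\Bigr|
\le\kappa_2\delta^\nu(\mu_j+\|\theta_j\|).
\]
The left side is the norm of a combination of the vectors \eqref{eq:vectors}. By \eqref{eq:jet}, one of its coefficients $\delta^a\phi_{ij}[a]$ has modulus at least $\kappa_1\delta^{\nu-1}\mu_j$. By linear independence, the left side is therefore at least $\kappa_3\delta^{\nu-1}\mu_j$. For $\delta\le\kappa_3/(2\kappa_2)$ we obtain
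\begin{equation}\label{eq:large}
0<\mu_j\le\kappa_4\,\delta\,\|\theta_j\|.
\end{equation}

\emph{Step 4: closing the loop.}
The function $\max_{s\in[1,2]}\min_{j\in\cS}|f_j(s)|$ is continuous and positive on the compact set of tuples $(f_j)$ of polynomials of norm one and degree at most $2n+q$. So some $s_0\in[1,2]$ has $|\theta_j(s_0)|\ge\kappa_5\|\theta_j\|$ for all $j\in\cS$. Set
\[
\Delta_{ij}=\phi_{ij}(s_0)/\theta_j(s_0)\qquad(j\in\cS,\ i\in\cS_j),
\]
and let all other entries be zero. Then $\Delta\in\cD(\cH)$, and \eqref{eq:large} gives $\|\Delta\|\le\kappa\delta$ for a suitable $\kappa$.

Consider the row vector whose $i$th block is $\omega_i(s_0)/\chi_i(s_0)$ for $i\in\cS$ and zero otherwise. It is nonzero by \eqref{eq:adj}. Multiply it by the matrix on the right of \eqref{eq:det}, evaluated at $s_0$. The blocks $j\notin\cS$ of the product are zero. For $j\in\cS$, the block is
\[
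[\,1,\ 0,\ \dots,\ 0\,]-\frac1{\theta_j(s_0)}\sum_{i\in\cS_j}(\psi_{ij}\,\omega_iR_{ij})(s_0),
\]
which is zero by \eqref{eq:cancel}. Hence $s_0$ is an eigenvalue of $\Phi(I_N-\Delta)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
The matrix $\Delta$ in Lemma~\ref{lem:margin} depends on the coupling. The following lemma lets us replace it by finitely many matrices chosen in advance.

\begin{lemma}\label{lem:finite}
For every integer $D$ there is a finite subset $Z$ of the closed unit disc with the following property. Let $f(z,s)$ be a complex polynomial, monic in $s$ and of degree at most $D$ in each variable. If $f(z,\cdot)$ is Hurwitz for all $z\in Z$, then $f(z,s)\ne0$ for all $|z|\le\frac12$ and all real $s>0$.
\end{lemma}
\begin{proof}
Suppose not. For $t=1,2,\dots$, let $Z_t$ be a finite $(1/t)$-net of the disc, and let $f_t$ be a counterexample for $Z_t$. Write
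\[
f_t(z,s)=\sum_{a=0}^Dc_{ta}\,\pi_{ta}(z)\,s^a,
\]
where $c_{ta}\ge0$ and the polynomials $\pi_{ta}$ have norm one and degree at most $D$. After passing to a subsequence, $\pi_{ta}\to\pi_a\ne0$ for each $a$. Choose $\varrho\in(\frac12,1)$ so that no $\pi_a$ vanishes on the circle $|z|=\varrho$.

For some $s>0$, the polynomial $f_t(\cdot,s)$ has a root inside this circle. For large $s$ it has none on or inside the circle, because $f_t$ is monic in $s$. By the argument principle, $f_t(z_t,s_t)=0$ for some $s_t>0$ and $|z_t|=\varrho$. Put
\[
h_t(z,s)=f_t(z,s_ts)\big/\max_a\,c_{ta}s_t^a.
\]
Along a further subsequence, $z_t\to z_*$ and $h_t\to h=\sum_ac_a\pi_a(z)s^a$, where $\max_ac_a=1$. By the choice of $\varrho$, the polynomial $h(z_*,\cdot)$ is nonzero. It vanishes at $s=1$.

Now choose $z_t'\in Z_t$ with $z_t'\to z_*$. The Hurwitz polynomials $h_t(z_t',\cdot)$ converge to $h(z_*,\cdot)$. By Rouch\'e's theorem they eventually have a root near $1$, which is a contradiction.
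\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $D=N(n+q)$, and take $Z$ from Lemma~\ref{lem:finite}. Choose a finite grid $\cT\subset\cD(\cH)$ of matrices of norm at most $\varepsilon$ such that no nonzero polynomial on $\cD(\cH)$ of degree at most $D$ vanishes on all of $\cT$. Define
\begin{equation}\label{eq:graph}
\hat\cL=I_N\oplus\bigoplus_{\Delta\in\cT,\ z\in Z}
\begin{bmatrix}I_N-(\re z)\Delta&(\im z)\Delta\\-(\im z)\Delta&I_N-(\re z)\Delta\end{bmatrix},
\end{equation}
where each group of $N$ consecutive indices has the labels $1,\dots,N$. The summand for $(\Delta,z)$ is similar to $(I_N-z\Delta)\oplus(I_N-\bar z\Delta)$ by a unitary matrix that preserves labels. Hence $\|\hat\cL-I\|\le\varepsilon$.

To obtain a graph, take the indices of \eqref{eq:graph} as followers, and add to each cluster an agent $o_i$ with no incoming links. For followers $l,k$, put $b_{lk}=\hat\cL_{lk}$. Choose $b_{lo_j}$ so that row $l$ sums to zero over $\cC_j$. The reduced Laplacian is then \eqref{eq:graph}, and the cluster graph is contained in $\cH$. Since every $\Delta$ has zero diagonal, cluster $i$ is a star with center $o_i$ and unit weights. This proves the first claim. Note that the graph does not depend on $\delta$.

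Suppose that a coupling of type $(q,r)$ synchronizes the clusters. Put
\[
f(\Delta,s)=\det\bigl(sI-\Phi(I_N-\Delta)\bigr).
\]
By \eqref{eq:Phi}, this polynomial is monic of degree $D$ in $s$ and has degree at most $D$ in $\Delta$. By Lemma~\ref{lem:error} and \eqref{eq:graph}, $\Phi(I_N)$ is Hurwitz, and so is $f(z\Delta,\cdot)$ for all $\Delta\in\cT$ and $z\in Z$.

Fix $s>0$ and $\Delta\in\cT$. By Lemma~\ref{lem:finite}, all roots $z_a$ of $z\mapsto f(z\Delta,s)$ have modulus greater than $\frac12$. Therefore
\[
\left|\frac{f(\Delta,s)}{f(0,s)}\right|=\prod_a\left|1-\frac1{z_a}\right|\le3^D.
\]
The maximum modulus on $\cT$ is a norm on the polynomials of degree at most $D$. So the coefficients of $f(\cdot,s)/f(0,s)$ are bounded in terms of $\cT$ and $D$ alone. This polynomial equals one at the origin. Hence there is an $\varepsilon'>0$, depending only on $\cT$ and $D$, such that
\[
f(\Delta,s)\ne0\qquad\text{for all }s>0\text{ and all }\Delta\in\cD(\cH)\text{ with }\|\Delta\|\le\varepsilon'.
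\]
For $\delta\le\min\{1,\varepsilon'\}/\kappa$, this contradicts Lemma~\ref{lem:margin}.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
Put $\mu=q-r$, so that $r(\mu+2)\ge n$.

\emph{Step 1: a common output matrix.}
Let $p_i$ be the monic polynomial of least degree with $p_i(A_i)B_i=0$, and let $n_i$ be its degree. By Assumption~\ref{as:model}, $n_i\ge1$ and $\det(sI-A_i)/p_i$ is Hurwitz. The vector $g_i=p_i(s)(sI-A_i)^{-1}B_i$ is a polynomial of degree $n_i-1$ with leading coefficient $B_i$. Its coefficients arise from $B_i,A_iB_i,\dots,A_i^{n_i-1}B_i$ by a unitriangular transformation, so they are linearly independent.

For $E\in\RR^{r\times n}$, consider the linear map
\begin{equation}\label{eq:bezout}
(\alpha,\beta)\mapsto\alpha p_i-\beta Eg_i.
\end{equation}
Here $\alpha$ is a real polynomial of degree at most $\mu$, and $\beta$ is a row of $r$ real polynomials of degree at most $\mu+1$. The map takes values in the polynomials of degree at most $n_i+\mu$.

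We can choose $E$ so that the entries of $Eg_i$ are $1,s^{\mu+2},\dots,s^{(r-1)(\mu+2)}$, with powers of exponent at least $n_i$ replaced by zero. Then every polynomial of degree less than $n_i$ has the form $\beta Eg_i$, and division by $p_i$ shows that \eqref{eq:bezout} is onto. It is therefore onto for all $E$ outside a proper algebraic set. Fix one $E$ for which it is onto for every $i$.

\emph{Step 2: the compensator of one cluster.}
We omit the index $i$ in this step. The pairs $(\alpha,\beta)$ for which $\alpha p-\beta Eg$ is Hurwitz of degree $n_i+\mu$ form a nonempty open set. Choose one with $\deg\alpha=\mu$, and scale it so that $\alpha$ is monic. The observer canonical form gives
\[
\beta(s)/\alpha(s)=sD_1+D_0+\bar K(sI-\bar F)^{-1}\bar G,\qquad\det(sI-\bar F)=\alpha.
\]
Let $\eta=(\xi,\rho)\in\RR^r\times\RR^\mu$ and $H=[I_r\ \ 0]$. Connect the agent to
\begin{equation}\label{eq:comp}
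\dot\xi=v,\qquad\dot\rho=\bar G\xi+\bar F\rho,\qquad u=D_0\xi+\bar K\rho+D_1v.
\end{equation}
Write the first two equations as $\dot\eta=F^0\eta+H^Tv$.

Regard $v$ as the input and $y=\xi-Ex$ as the output. The state matrix has characteristic polynomial $s^r\alpha\det(sI-A)$, and the transfer matrix is $s^{-1}(I_r-Eg\beta/(p\alpha))$. So the Rosenbrock system matrix has determinant
\begin{equation}\label{eq:zeros}
\frac{\det(sI-A)}{p}\,(\alpha p-\beta Eg),
\end{equation}
which is Hurwitz.

The input enters $\dot y$ through $\Gamma=I_r-EBD_1$. Its determinant $1-D_1EB$ is the coefficient of $s^{n_i+\mu}$ in $\alpha p-\beta Eg$, so $\Gamma$ is invertible. Hence there are coordinates $(\zeta,y)$ in which
\begin{equation}\label{eq:normal}
\dot\zeta=M_{11}\zeta+M_{12}y,\qquad\dot y=M_{21}\zeta+M_{22}y+\Gamma v.
\end{equation}
In these coordinates, \eqref{eq:zeros} equals $\det\Gamma\,\det(sI-M_{11})$. Thus $M_{11}$ is Hurwitz.

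An uncontrollable eigenvalue of $(F^0,H^T)$ makes the $\eta$-rows of the system matrix dependent, so it is a root of \eqref{eq:zeros}. This pair is therefore stabilizable. Choose $V$ so that $F^0+H^TV$ is Hurwitz.

\emph{Step 3: the network.}
For $l\in\cC_i$, use \eqref{eq:comp} with
\[
v_l=V_i\eta_l-c\,\Gamma_i^{-1}\sum_kb_{lk}(H\eta_k-Ex_k).
\]
This is a coupling of type $(q,r)$, and $F_i=F_i^0+H^TV_i$ is Hurwitz. The term $V_i\eta_l$ changes only $M_{21}$ and $M_{22}$ in \eqref{eq:normal}. Since $E$ is common to all clusters, the other term adds $-c\sum_kb_{lk}y_k$ to $\dot y_l$. So $\Phi(\hat\cL)$ is similar to a matrix of the form in Lemma~\ref{lem:gain}, with $T=\hat\cL\otimes I_r$. It is Hurwitz for large $c$, and Lemma~\ref{lem:error} applies.

For the last claim, take $q=\lceil2\sqrt n\rceil-2\ge1$ and $r=\lfloor q/2\rfloor+1\le q$. Then $r(q-r+2)=\lfloor(q+2)^2/4\rfloor\ge n$.
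\end{proof}

\end{document}
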